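\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\sloppy
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\eps}{\varepsilon}
\newcommand{\cei}[1]{\lceil #1\rceil}
\newcommand{\flo}[1]{\lfloor #1\rfloor}
\newcommand{\lap}{\mbox{LAP}}
\newcommand{\qap}{\mbox{QAP}}

\title{{\bf Piecewise linearizable special cases of the QAP}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many linear assignment problems (LAPs) are needed to write the objective function of a
quadratic assignment problem (QAP) as their pointwise minimum.
For the weighted feedback arc set QAP the answer is $\Theta(n^\nu)$ for every fixed $\nu$, where $\nu$ is
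the maximum number of vertex-disjoint unbalanced 3-cycles.
If one LAP does not suffice, then at least $\flo{n/2}$ are needed.
The resulting algorithm runs in time $n^{\nu+O(1)}$ for fixed $\nu$, and under the Exponential Time
Hypothesis no algorithm has an exponent sublinear in $\nu$.
For the traveling salesman QAP a similar packing formula holds if the linear pieces must be faces
of the assignment polytope.
Without this requirement the formula fails, and the least number of LAPs for a non-linearizable instance is
$\log_2n+\frac12\log_2\log_2n+O(1)$.
\end{abstract}

\medskip
\section{Introduction}
An instance of the \emph{Quadratic Assignment Problem} (QAP) in Koopmans-Beckmann form is a pair of real
$n\times n$ matrices $A$ and $B$, and an instance of the \emph{Linear Assignment Problem} (LAP) is one
such matrix $C$.
The functions to be minimized over $\pi\in S_n$ are
\[
\qap(A,B,\pi)=\sum_{i=1}^n\sum_{j=1}^n a_{\pi(i)\pi(j)}\,b_{ij}
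\mbox{\qquad and\qquad}
\lap(C,\pi)=\sum_{i=1}^n c_{i\pi(i)};
\]
see Burkard, Dell'Amico \& Martello \cite{BDM} for background.
A QAP instance is \emph{linearizable} in the sense of Bookhold \cite{Bo} if some $C$ makes these two
functions equal.
Kabadi \& Punnen \cite{KP,PK} recognize such instances in polynomial time, Waddell \& Adams \cite{WA}
describe them by linear programming, and Hu \& Sotirov \cite{HS} use them to derive lower bounds.

\c{C}ela, Deineko \& Woeginger \cite{CDW} characterized the linearizable instances of two classical
problems.
In the \emph{feedback arc set QAP} (FAS-QAP), $B$ is the matrix $F_n$ with ones strictly below the diagonal
and zeros elsewhere.
It is linearizable exactly if all 3-cycles are \emph{balanced}, that is,
\begin{equation}
\label{eq:b3c}
a_{uv}+a_{vw}+a_{wu} ~=~ a_{vu}+a_{wv}+a_{uw}.
\end{equation}
(In voting theory this is the purely acyclic case, where the rules of Kemeny and Borda agree; see
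Zwicker \cite{Zw}.)
In the \emph{traveling salesman QAP} (TSP-QAP), $B$ is the adjacency matrix $H_n$ of the directed cycle
$1\to2\to\cdots\to n\to1$.
It is linearizable exactly if $A$ is a \emph{weak sum matrix}, that is, $a_{uv}=\alpha_u+\beta_v$
for all $u\ne v$.

These conditions are very restrictive.
But an instance that is described by two LAPs, or by $n^{10}$ LAPs, can still be solved by solving
the LAPs one after the other.
So how many LAPs does a given instance need?
We let $\ell(A,B)$ be the least $k$ for which there are matrices $C_1,\ldots,C_k$ with
\begin{equation}
\label{eq:ell}
\qap(A,B,\pi) ~=~ \min_{1\le t\le k}\lap(C_t,\pi) \mbox{\qquad for all $\pi\in S_n$.}
\end{equation}
We also study a stricter variant.
A \emph{face} is the set of all permutations that avoid some prescribed assignments $\pi(i)=v$; these
are the vertex sets of the faces of the assignment polytope.
We let $\ell^*(A,B)$ be the least number of faces that cover $S_n$, such that on each of them the QAP
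agrees with some LAP.
Any method that branches by fixing and forbidding assignments until all subproblems are linearizable
produces at least $\ell^*(A,B)$ subproblems.
Putting large costs on the forbidden assignments shows that $\ell\le\ell^*\le n!$.
Either number equals $1$ exactly for the linearizable instances.
We are not aware of earlier work on these two numbers.

\paragraph{Results of this paper.}
Let $\nu=\nu(A)$ be the maximum number of vertex-disjoint unbalanced 3-cycles.
For the FAS-QAP with $\nu\ge1$ we prove the following.
\begin{itemize}
\item
The packing number $\nu$ is the exact exponent of the number of LAPs:
\[
\Bigl(\frac{n}{6\nu}\Bigr)^{\nu} ~\le~ \ell(A,F_n) ~\le~ \ell^*(A,F_n) ~\le~ (14\nu)^{3\nu}\,n^{\nu}.
\]
Polynomially many LAPs suffice for a class of instances if and only if $\nu$ is bounded on the class.
\item
There is a gap right above linearizability: $\ell(A,F_n)\ge\flo{n/2}$.
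For even $n$ this bound is attained.
\item
The problem can be solved in time $(14\nu)^{3\nu}n^{\nu+O(1)}$.
It is W[1]-hard with respect to $\nu$, and the Exponential Time Hypothesis rules out the exponent $o(\nu)$.
\end{itemize}
The obvious way to produce linear pieces is to fix the positions of a vertex set that meets all unbalanced
3-cycles, and one might expect the size of such a set to be the exponent.
This is not the case.
A digraph that consists of $\nu$ disjoint directed triangles and many isolated vertices needs $2\nu$ such
vertices, but only $O(n^\nu)$ LAPs.

For the TSP-QAP we prove $\ell^*(A,H_n)=\Theta(n^\kappa)$ for fixed $\kappa$, where $\kappa$ is an
analogous packing number.
Here $\ell$ behaves quite differently from $\ell^*$.
Its minimum over the non-linearizable instances is $\log_2n+\frac12\log_2\log_2n+O(1)$, and already for
$\kappa=1$ every real exponent between $0$ and $1$ occurs.

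Our lower bounds use fooling sets and fractional covers, two standard tools of communication
complexity \cite{KN}.
The closest relative of $\ell$ that we know is the \emph{Barvinok rank} of a matrix, the least number of
sum matrices $(\alpha_i+\beta_j)$ whose entrywise minimum it is.
Our logarithmic bound rests on the computation of this rank for the identity matrix by \c{C}ela, Rudolf \&
Woeginger \cite{CRW} and Develin, Santos \& Sturmfels \cite{DSS}.

\paragraph{Organization of the paper.}
Section~\ref{sec:matrix} shows that the two packing numbers are matching numbers in disguise.
Section~\ref{sec:qap} derives the upper bounds and a basic tool for the lower bounds.
Section~\ref{sec:fas} treats the FAS-QAP, and Section~\ref{sec:tsp} treats the TSP-QAP.
Section~\ref{sec:conclusion} lists some open problems.

\medskip
\section{The central matrix parameters}
\label{sec:matrix}
We refer to the indices of $A$ as \emph{vertices}, and write $A[J]$ for the principal submatrix on a vertex
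set $J$.
A matrix is \emph{balanced} if all its 3-cycles satisfy (\ref{eq:b3c}).
Symmetric matrices and matrices of the form $(\gamma_u-\gamma_v)$ are balanced.
For a skew-symmetric matrix $A$ we put
\[ \delta(u,v,w) ~=~ a_{uv}+a_{vw}+a_{wu}. \]
Then a 3-cycle is balanced exactly if $\delta$ vanishes on it, and all vertices $u,v,w,x$ satisfy
\begin{equation}
\label{eq:tetra}
\delta(u,v,w) ~=~ \delta(u,v,x)+\delta(v,w,x)+\delta(w,u,x).
\end{equation}
For an arbitrary matrix $A$ and four distinct vertices we put
\[ \eps(u,v;x,y) ~=~ a_{uv}+a_{xy}-a_{uy}-a_{xv}. \]
If this number is non-zero, the four vertices form an \emph{unbalanced quadruple}.
Let $\kappa(A)$ be the maximum number of vertex-disjoint unbalanced quadruples.
Subtracting a balanced matrix preserves the set of unbalanced 3-cycles, and subtracting a weak sum matrix
preserves the set of unbalanced quadruples.

Let $R$ be a non-empty vertex set.
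We call $A$ \emph{$R$-normal} if $A[R]=0$, and if for every vertex $t$ the value $0$ is a most frequent
value both in $(a_{tz})_{z\in R}$ and in $(a_{zt})_{z\in R}$.
In such a matrix, \emph{a row or column that is constant on more than half of $R$ is zero there}.

\begin{lemma}
\label{le:normal}
(a) If $R$ contains no unbalanced 3-cycle, then $A$ can be made skew-symmetric and $R$-normal by subtracting
a balanced matrix.

(b) If $|R|\ge4$ and $R$ contains no unbalanced quadruple, then $A$ can be made $R$-normal by subtracting a
weak sum matrix.
\end{lemma}
\proof
(a) First subtract the symmetric part of $A$.
Fix $r\in R$ and put $\gamma_u=a_{ur}$ for $u\in R$.
Then $a_{uv}=\gamma_u-\gamma_v$ on $R$.
For $t\notin R$ let $\gamma_t$ be a most frequent value of $a_{tz}+\gamma_z$ over $z\in R$, and subtract
$(\gamma_u-\gamma_v)$.

(b) For distinct $u,x\in R$, the difference $\Delta(u,x)=a_{uv}-a_{xv}$ is independent of
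$v\in R\setminus\{u,x\}$.
Choosing $v$ outside three given vertices shows $\Delta(u,x)+\Delta(x,z)=\Delta(u,z)$.
Hence $\Delta(u,x)=\alpha_u-\alpha_x$ for suitable numbers $\alpha_u$, and $\beta_v=a_{uv}-\alpha_u$ is
independent of $u\in R\setminus\{v\}$.
For $t\notin R$ let $\alpha_t$ and $\beta_t$ be most frequent values of $a_{tz}-\beta_z$ and of
$a_{zt}-\alpha_z$ over $z\in R$.
Subtract the matrix that has off-diagonal entries $\alpha_u+\beta_v$ and the same diagonal as $A$.
\qed

\bigskip
In particular, for $n\ge4$ the weak sum matrices are those with $\kappa(A)=0$.
The \emph{support graph} of $A$ joins two distinct vertices $u$ and $v$ whenever $a_{uv}\ne0$ or
$a_{vu}\ne0$.
Let $\mu(A)$ be the size of a maximum matching in this graph.

\begin{theorem}
\label{th:minmax}
Let $k\ge1$ and $n>14k$.

(a) If $\nu(A)=k$, then $k$ is the minimum of $\mu(A-A_0)$ over all balanced matrices $A_0$.

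(b) If $\kappa(A)=k$, then $k$ is the minimum of $\mu(A-A_0)$ over all weak sum matrices $A_0$.
\end{theorem}
\proof
By a \emph{defect} we mean an unbalanced 3-cycle in (a), and an unbalanced quadruple in (b).
Every defect contains an edge of the support graph of $A-A_0$, so that $k\le\mu(A-A_0)$.

For the converse, take an inclusion-maximal family of disjoint defects, and let $R$ be the set of uncovered
vertices.
Then $|R|\ge n-4k\ge8k+3$.
We normalize $A$ by Lemma~\ref{le:normal}, and suppose that the support graph then has a matching with $k+1$
edges.
We turn these edges one by one into disjoint defects.
The defect for an edge consists of one or both of its ends and at most three vertices from the set $Z$ of
those vertices in $R$ that are neither matched nor used earlier.
Every edge has at most one end in $R$.
Hence before every step $|R\setminus Z|\le(k+1)+3k<|R|/2$, and in particular $|Z|\ge3$.

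Let $uv$ be the next edge, with $a_{uv}\ne0$.
Below, $x,y,z$ are distinct vertices of $Z$.
If row $u$ is not constant on $Z$, choose $a_{uz}\ne a_{uy}$.
Then $\delta(u,z,y)\ne0$ in (a), and $\eps(u,z;x,y)\ne0$ in (b).
If column $v$ is not constant on $Z$, choose $a_{zv}\ne a_{xv}$.
Then $\delta(z,v,x)\ne0$ in (a), and $\eps(z,v;x,y)\ne0$ in (b).
Otherwise row $u$ and column $v$ vanish on $Z$.
Then $\delta(u,v,x)=a_{uv}$ in (a), and $\eps(u,v;x,y)=a_{uv}$ in (b).
We end up with $k+1$ disjoint defects, a contradiction.
\qed

\bigskip
For $\nu(A)=1$ we will need the same conclusion for smaller values of $n$.
\begin{lemma}
\label{le:one}
Let $n\ge6$ and $\nu(A)=1$.
After subtracting a balanced matrix, $A$ is skew-symmetric and the edges of its support graph form a star or
a triangle.
\end{lemma}
\proof
Let the 3-cycle $1,2,3$ be unbalanced, let $R=\{4,\ldots,n\}$, and apply Lemma~\ref{le:normal}(a).
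For $i\in\{1,2,3\}$, taken modulo $3$, and for $z\in R$ put
\[ e_i(z) ~=~ \delta(i+1,i+2,z) ~=~ a_{i+1,i+2}+a_{i+2,z}-a_{i+1,z}. \]
If $e_i(z)\ne0$, then all 3-cycles $i,x,y$ with $x,y\in R\setminus\{z\}$ are balanced, so that row $i$ is
constant on $R\setminus\{z\}$.
As $|R|\ge3$, we obtain:
\begin{equation}
\label{eq:one}
\mbox{if $e_i(z)\ne0$, then row $i$ vanishes on $R\setminus\{z\}$.}
\end{equation}
Call $i$ \emph{active} if row $i$ does not vanish on $R$; such a row is not constant on $R$.
By (\ref{eq:one}), for active $i$ the function $e_i$ is non-zero at no more than one vertex.

If no $i$ is active, all edges lie within $\{1,2,3\}$.
If only $1$ is active, the constant function $e_1=a_{23}$ is zero, and all edges contain vertex $1$.
Next let exactly $1$ and $2$ be active.
Then $e_1(z)=a_{23}-a_{2z}$ is not constant, and hence is non-zero at exactly one vertex $r$.
On $R\setminus\{r\}$, row $1$ vanishes by (\ref{eq:one}), and row $2$ has the constant value $a_{23}$,
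which therefore is zero.
Also $e_2=a_{31}$ on $R\setminus\{r\}$, which forces $a_{31}=0$.
Thus all edges lie within $\{1,2,r\}$.

Up to symmetry, it remains to exclude that all three are active.
By (\ref{eq:tetra}), at every $z\in R$ some $e_i$ is non-zero.
So we would have $R=\{r_1,r_2,r_3\}$, where on $R$ both $e_i$ and row $i$ are non-zero only at $r_i$.
With $c_i=a_{ir_i}$, the equations $e_i(r_{i+1})=e_i(r_{i+2})=0$ read
$a_{i+1,i+2}-c_{i+1}=0$ and $a_{i+1,i+2}+c_{i+2}=0$.
These six equations add up to $2\delta(1,2,3)=0$, a contradiction.
\qed

\medskip
\section{Piecewise linearizations of the QAP}
\label{sec:qap}
We view a permutation $\pi$ as a \emph{layout} that puts vertex $\pi(i)$ into position $i$, and we write
$f(\pi)$ for $\qap(A,B,\pi)$.
A function on $S_n$ is \emph{linear} if it has the form $\lap(C,\cdot)$; this includes the constants.
A \emph{majorant} is a linear function $L\ge f$, and it is \emph{tight} at $\pi$ if $L(\pi)=f(\pi)$.
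Adding a linear function to $f$ changes neither $\ell$ nor $\ell^*$, nor the sets on which majorants can be
tight.
By the next proposition we may therefore apply the normalizations of Section~\ref{sec:matrix} freely.

\begin{proposition}
(\c{C}ela, Deineko \& Woeginger \cite{CDW})~
The function $\qap(A,F_n,\cdot)$ is linear exactly for the balanced matrices $A$, and $\qap(A,H_n,\cdot)$
is linear exactly for the weak sum matrices $A$.
\qed
\end{proposition}

Two layouts $\pi',\sigma'$ form an \emph{exchange} of $\pi,\sigma$ if they arise by swapping the entries of
$\pi$ and $\sigma$ in some set of positions.
The \emph{gain} of the exchange is $f(\pi')+f(\sigma')-f(\pi)-f(\sigma)$.

\begin{lemma}
\label{le:exchange}
If $\pi,\sigma$ have an exchange with positive gain, then no majorant is tight at both.
If they have an exchange with non-zero gain, then $f$ is not linear on any face that contains both.
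\end{lemma}
\proof
Every linear function satisfies $L(\pi')+L(\sigma')=L(\pi)+L(\sigma)$, and every face that contains $\pi$
and $\sigma$ contains $\pi'$ and $\sigma'$.
\qed

\begin{lemma}
\label{le:matching}
Let $B\in\{F_n,H_n\}$ and $\mu=\mu(A)\ge1$.
Then $\ell^*(A,B)\le(7\mu)^{3\mu}n^\mu$.
\end{lemma}
\proof
Let $G$ be the support graph.
By the Tutte-Berge formula \cite{LP} there is a vertex set $S$ with $\mu=|S|+m$, where $m$ is the sum of
$\flo{|Q|/2}$ over the components $Q$ of $G-S$.
Let $W$ be the set of non-isolated vertices of $G-S$.
Then $|W|\le3m$, and a matching in $G[W]$ has at most $m$ edges.

Consider a layout $\pi$.
Every edge of $G[W]$ spans the closed interval between the positions of its ends.
Pairwise disjoint intervals come from a matching.
The least number of points that meet all members of a family of intervals equals the largest number of
pairwise disjoint members, so some set $P$ of $m$ positions meets all our intervals.
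Call a position \emph{special} if it is $1$ or $n$ or has distance at most $1$ from $P$.
We partition the positions into \emph{cells}: every special position is a cell, and so is every maximal
interval of non-special positions.
There are at most $(3m+2)+(m+1)\le7\mu$ cells.

Now take the face of all layouts in which every vertex of $S$ has the same position as in $\pi$, and every
vertex of $W$ lies in the same cell as in $\pi$.
On this face, a term of $f$ that involves a vertex of $S$ only depends on the position of its other vertex,
and hence is linear.
All other non-zero terms belong to edges of $G[W]$.
Throughout the face, the interval of such an edge contains the same positions of $P$, and its ends appear in
the same order.
If its ends are cyclically consecutive in one layout of the face, then both have special positions, and so
they do not move at all.
Hence the edge contributes a constant, both for $F_n$ and for $H_n$.

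So $\pi$ lies in a face on which $f$ is linear.
This face is determined by the positions of $S$, the set $P$, and the cells of the vertices in $W$.
There are at most $n^{|S|}\,n^m\,(7\mu)^{3m}$ choices.
\qed

\begin{theorem}
\label{th:upper}
Let $(B,k)$ be $(F_n,\nu(A))$ or $(H_n,\kappa(A))$, with $k\ge1$.
Then $\ell^*(A,B)\le(14k)^{3k}n^k$.
\end{theorem}
\proof
For $n>14k$ combine Theorem~\ref{th:minmax} and Lemma~\ref{le:matching}.
Let $n\le14k$, and choose $R$ as in the proof of Theorem~\ref{th:minmax}.
If $|R|\ge4$, normalize $A$ and fix the positions of all vertices outside $R$.
This gives at most $n^{4k}\le(14k)^{3k}n^k$ faces, and $f$ is linear on each.
If $|R|\le3$, then $n\le4k+3\le7k$, and $n!\le6n^{4k}\le6(7k)^{3k}n^k\le(14k)^{3k}n^k$.
\qed

\medskip
\section{The feedback arc set QAP}
\label{sec:fas}
In this section we write $\ell(A)$ for $\ell(A,F_n)$ and $\ell^*(A)$ for $\ell^*(A,F_n)$, with value $1$ for
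the empty matrix.
A layout pays $a_{uv}$ whenever $u$ comes after $v$.
So if $A$ is skew-symmetric, changing ``$u$ before $v$'' into ``$v$ before $u$'' costs $2a_{uv}$.

We call $A$ \emph{$r$-resistant} if there is a non-empty set $\Pi$ of layouts such that every majorant is
tight at no more than $|\Pi|/r$ of them.

\begin{lemma}
\label{le:product}
If $J,J'$ partition the vertices and $A[J]$ is $r$-resistant, then $\ell(A)\ge r\cdot\ell(A[J'])$.
\end{lemma}
\proof
Let $f_1$ and $f_2$ be the objective functions for $A[J]$ and $A[J']$, and let $\Pi$ witness the resistance
of $A[J]$.
If a layout $\rho$ of $J$ is followed by a layout $\sigma$ of $J'$, then $f(\rho\sigma)$ equals
$f_1(\rho)+f_2(\sigma)$ plus a constant.
Let $f$ be the minimum of the majorants $L_1,\ldots,L_k$.
We can write
\[ L_t(\rho\sigma)-f(\rho\sigma) ~=~ g_t(\rho)+h_t(\sigma), \]
where $f_1+g_t$ and $f_2+h_t$ are linear and $\min g_t=0$.
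Then also $h_t\ge0$.
For fixed $\rho\in\Pi$, the functions $f_2+h_t$ with $g_t(\rho)=0$ have pointwise minimum $f_2$.
So there are at least $\ell(A[J'])$ such indices $t$.
For fixed $t$, the function $f_1+g_t$ is a majorant of $f_1$, and so $g_t$ has at most $|\Pi|/r$ zeros in
$\Pi$.
Double counting gives $k|\Pi|/r\ge|\Pi|\,\ell(A[J'])$.
\qed

\begin{lemma}
\label{le:slide}
Let $A$ be skew-symmetric, and let $u,v,x_1,\ldots,x_{2m}$ be distinct vertices with
\begin{equation}
\label{eq:slide}
\delta(v,x_i,x_{i+1})\ge0 \mbox{~~for $1\le i<2m$,\qquad}
\delta(u,v,x_{2t})>0 \mbox{~~for $1\le t\le m$.}
\end{equation}
Then $A$ is $(m+1)$-resistant.
\end{lemma}
\proof
For $0\le s\le m$ let $\pi_s$ be the layout $x_1,\ldots,x_{2s},u,v,x_{2s+1},\ldots,x_{2m}$, followed by the
remaining vertices in a fixed order.
Let $s<t$, and write $y_1,\ldots,y_q$ for $x_{2s+1},\ldots,x_{2t}$.
On the segment where $\pi_s$ and $\pi_t$ differ, we swap their entries in the even positions:
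\[
\begin{array}{lccccccc}
\pi_s:   & u   & v   & y_1 & y_2 & \cdots & y_{q-1} & y_q \\
\pi_t:   & y_1 & y_2 & y_3 & y_4 & \cdots & u       & v   \\[0.7ex]
\pi':    & u   & y_2 & y_1 & y_4 & \cdots & y_{q-1} & v   \\
\sigma': & y_1 & v   & y_3 & y_2 & \cdots & u       & y_q
\end{array}
\]
(For $q=2$ the new segments are $u,y_2,y_1,v$ and $y_1,v,u,y_2$.)
For an ordered pair of vertices, count in how many of the two layouts the first vertex precedes the second.
The exchange lowers this count by one for the pairs
\[ (u,v),~(v,y_1),~(y_1,y_2),~\ldots,~(y_{q-1},y_q),~(y_q,u), \]
raises it by one for their reverses, and preserves it for all other pairs.
Hence half the gain equals
\[
a_{uv}+a_{vy_1}+\sum_{i<q}a_{y_iy_{i+1}}+a_{y_qu} ~=~ \delta(u,v,y_q)+\sum_{i<q}\delta(v,y_i,y_{i+1}) ~>~ 0.
\]
By Lemma~\ref{le:exchange}, a majorant is tight at no more than one of $\pi_0,\ldots,\pi_m$.
\qed

\begin{lemma}
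\label{le:resistant}
An $n\times n$ matrix that is not balanced is $r$-resistant for $r=1+\flo{\cei{n/3}/2}\ge(n+3)/6$.
For $n=3$ it is also $\frac32$-resistant.
\end{lemma}
\proof
We may assume that $A$ is skew-symmetric and that $\delta(u,v,w)>0$.
For each of the $n$ vertices $x$, some term on the right of (\ref{eq:tetra}) is positive.
So after a cyclic renaming of $u,v,w$, the set $X=\{x:\delta(u,v,x)>0\}$ has at least $\cei{n/3}$ elements.
It contains neither $u$ nor $v$.
Since $\delta(v,x,y)=-\delta(v,y,x)$, there is a tournament on $X$ whose arcs $(x,y)$ all satisfy
$\delta(v,x,y)\ge0$.
Every tournament has a directed Hamiltonian path (R\'edei \cite{Re}).
The first $2(r-1)$ vertices of this path satisfy (\ref{eq:slide}), and Lemma~\ref{le:slide} applies.

For $n=3$ we use an identity from \cite{CDW}: a linear function has the same sum over the three cyclic shifts
of $u,v,w$ as over those of $w,v,u$.
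For $f$ these sums are $-\delta(u,v,w)<0$ and $\delta(u,v,w)>0$.
Hence no majorant is tight at all three shifts of $u,v,w$.
\qed

\begin{theorem}
\label{th:fas}
Every $n\times n$ matrix $A$ with $\nu=\nu(A)\ge1$ satisfies
\[
\max\Bigl\{\frac32,\,\frac{n}{6\nu}\Bigr\}^{\nu} ~\le~ \ell(A) ~\le~ \ell^*(A) ~\le~ (14\nu)^{3\nu}\,n^\nu.
\]
On a class of matrices, $\ell$ is polynomially bounded in $n$ if and only if $\nu$ is bounded.
\end{theorem}
\proof
The upper bound is Theorem~\ref{th:upper}.
Take $\nu$ disjoint unbalanced 3-cycles.
Splitting them off one at a time, Lemmas~\ref{le:product} and~\ref{le:resistant} give $\ell(A)\ge(3/2)^\nu$.
We can also extend them to $\nu$ disjoint sets of $\flo{n/\nu}$ vertices each.
Then the same lemmas give $\ell(A)\ge((\flo{n/\nu}+3)/6)^\nu\ge(n/(6\nu))^\nu$.

For the last claim let $n\ge6^4$.
If $\nu\le\sqrt n$ then $\ell(A)\ge n^{\nu/4}$, and otherwise $\ell(A)\ge(3/2)^{\sqrt n}$.
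So a polynomial bound on $\ell$ bounds $\nu$ in the first case, and bounds $n$ in the second.
\qed

\begin{theorem}
\label{th:gap}
If the FAS-QAP for $A$ is not linearizable, then $\ell(A)\ge\flo{n/2}$.
If some vertex lies on all unbalanced 3-cycles, then $\ell^*(A)\le\cei{n/2}$.
\end{theorem}
\proof
We prove the lower bound by induction on $n$.
For $n\le5$ it follows from $\ell(A)\ge2$, so let $n\ge6$.

Suppose that $\nu(A)\ge2$.
Then $\ell(A)\ge9/4$, which settles $n\le7$.
For $n\ge8$ choose a set $J$ of four vertices that contains one unbalanced 3-cycle and is disjoint from
another.
By Lemma~\ref{le:resistant} the matrix $A[J]$ is $2$-resistant.
Lemma~\ref{le:product} and induction give $\ell(A)\ge2\flo{(n-4)/2}\ge\flo{n/2}$.

Suppose that $\nu(A)=1$.
We apply Lemma~\ref{le:one}, and verify (\ref{eq:slide}) for $m=\flo{n/2}-1$.
If the edges form a triangle, name its vertices so that $a_{uv}>0$ and $a_{vw}>0$.
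Then $x_1=w$ and any further vertices $x_2,\ldots,x_{2m}$ will do.
If the edges form a star with center $u$, then $\delta(u,v,x)=a_{uv}-a_{ux}$ for $v,x\ne u$.
So the $n-1$ numbers $a_{ux}$ with $x\ne u$ are not all equal.
Reversing all layouts replaces $A$ by $-A$ and preserves $\ell$.
We may therefore assume that the largest of these numbers, say $a_{uv}$, occurs at most $(n-1)/2$ times.
Choose $x_2,x_4,\ldots,x_{2m}$ among the vertices $x\ne u$ with $a_{ux}<a_{uv}$, and the other $x_i$
arbitrarily.
As all $\delta(v,x_i,x_{i+1})$ vanish, (\ref{eq:slide}) holds.

For the upper bound let $u$ lie on all unbalanced 3-cycles.
By Lemma~\ref{le:normal} we may assume that $A$ vanishes outside row and column $u$.
Consider the face where $u$ has position $t$ or $t+1$.
Here another vertex precedes $u$ exactly if its own position is at most $t$, and so $f$ is linear.
We can cover $S_n$ by $\cei{n/2}$ such faces.
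\qed

\bigskip
The faces in Theorem~\ref{th:upper} and their LAPs can be listed efficiently.
A maximal family of unbalanced 3-cycles is found greedily, the normalization is explicit, and the set $S$
in Lemma~\ref{le:matching} comes from a maximum matching algorithm \cite{LP}.
We need not know $\nu$, since we can use whichever applicable construction has the smallest bound on its
number of faces.

\begin{corollary}
\label{co:algorithm}
The FAS-QAP with $\nu=\nu(A)\ge1$ can be solved with $(14\nu)^{3\nu}n^{\nu+O(1)}$ arithmetic operations.
\qed
\end{corollary}

Theorem~\ref{th:fas} does not exclude that some other method is much faster.
To address this we use that finding a $k$-clique in a graph on $p$ vertices is W[1]-hard with respect to $k$
(see \cite{Cy}), and that under the Exponential Time Hypothesis (ETH) it cannot be done in time
$g(k)\,p^{o(k)}$ for any computable function $g$ \cite{CHKX}.

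\begin{theorem}
\label{th:hard}
The FAS-QAP is W[1]-hard with respect to $\nu$, even for integer entries of polynomial magnitude.
Under ETH it cannot be solved in time $g(\nu)\,n^{o(\nu)}$ for any computable function $g$.
\end{theorem}
\proof
Let a graph on $\{1,\ldots,p\}$ and an integer $k$ with $2\le k\le p$ be given.
We construct in polynomial time an instance with $\nu\le4k$ whose optimal value tells whether there is a
$k$-clique.

\emph{Step 1: cliques as zeros of a function.}
We use the standard encoding by a Sidon set.
Give $i$ the label $\lambda_i=i+2pi^2$, and put $N=\lambda_p$ and $K=2k$.
For $i\ne j$ the non-zero number $\lambda_i-\lambda_j$ determines $i-j$ (by its residue modulo $2p$), then
$i+j$, and hence $i$ and $j$.
Let $\varphi(t)=0$ if $t$ is a label, let $\psi(t)=0$ if $t=\lambda_i-\lambda_j$ for adjacent $i,j$, and let
both functions equal $1$ otherwise.
For $y\in\{0,\ldots,N\}^K$ put
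\[
\Phi(y) ~=~ \sum_{h\le k}\varphi(y_h)+\sum_{h<h'\le k}\psi(y_h-y_{h'})+\Bigl(\sum_{h\le K}y_h-kN\Bigr)^2.
\]
The last term can always be made zero by $y_{k+h}=N-y_h$.
Hence $\min\Phi=0$ exactly if there is a $k$-clique.

\emph{Step 2: convex and concave parts.}
Substitute $(\sum_h y_h)^2=K\sum_h y_h^2-\sum_{h<h'}(y_h-y_{h'})^2$.
The second differences of $\varphi$ and $\psi$ lie between $-2$ and $2$.
So $\Phi$ becomes a sum of convex functions of the single variables and of terms $\chi(y_h-y_{h'})$, where
$\chi(t)$ is $\psi(t)-t^2$ or $-t^2$, and the numbers $m_c=2\chi(c)-\chi(c-1)-\chi(c+1)$ lie in
$\{0,\ldots,4\}$.
On the integers from $-N$ to $N$, the function $\chi(t)$ differs from $\sum_{|c|<N}m_c\min\{0,c-t\}$ by an
affine function, as both have the same second differences.
Moreover $\min\{0,c-y_h+y_{h'}\}=\min\{y_h,y_{h'}+c\}-y_h$.
Altogether we obtain
\begin{equation}
\label{eq:Phi}
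\Phi(y) ~=~ \Phi_0+\sum_{h\le K}g_h(y_h)+\sum_{(h,h',c)\in{\cal B}}\min\{y_h,\,y_{h'}+c\}.
\end{equation}
Here $\Phi_0$ is a constant, each $g_h$ is convex with $g_h(0)=0$, and ${\cal B}$ is a multiset of $O(K^2N)$
triples with $h<h'$.
All numbers are integers of polynomial magnitude.

\emph{Step 3: the instance.}
There are \emph{separators} $s_1,\ldots,s_{2K}$, a \emph{red} vertex $(h,j)$ for all $1\le h\le K$ and
$1\le j\le N$, and a \emph{blue} vertex for every triple in ${\cal B}$.
A colored vertex lies in \emph{zone} $z$ if exactly $z$ separators precede it.
Every colored vertex $x$ has two admissible zones $z$, with the following costs $w_x(z)$:
\[
\begin{array}{lll}
(h,j):    & w(2h-2)=0,              & w(2h)=g_h(j)-g_h(j-1); \\[0.5ex]
(h,h',c): & w(2h-1)=-(K-h)N,\quad   & w(2h'-1)=c-(K-h')N.
\end{array}
\]
Let $\Sigma$ be the number of red-blue pairs plus the sum of the absolute values of all these costs.
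Every other zone gets cost $w_x(z)=2\Sigma+1$.
We put $a_{xx'}=1$ for $x$ red and $x'$ blue, and $a_{xs_z}=w_x(z)-w_x(z-1)$ for $x$ colored and
$1\le z\le2K$.
Each entry $a_{s_zs_{z+1}}$ is one more than the sum of the absolute values of the entries just defined.
All remaining entries are zero.
Without the separators, $A$ is the matrix of a directed cut, which is balanced.
Hence $\nu(A)\le2K=4k$.

In an optimal layout the separators appear in their natural order.
The objective value then equals the total zone cost, plus the number of pairs in which a blue vertex precedes
a red one, minus the constant $\sum_xw_x(0)$.
By the choice of $\Sigma$, an optimal layout uses only admissible zones.
Let $y_h$ be the number of red vertices $(h,j)$ in zone $2h$.
By convexity, the cheapest choice of these $y_h$ vertices has zone cost $g_h(y_h)$.
A blue vertex in zone $2h-1$ precedes exactly $y_h+(K-h)N$ red vertices.
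So the blue vertex $(h,h',c)$ contributes $y_h$ in one of its zones and $y_{h'}+c$ in the other.
By (\ref{eq:Phi}), the optimal value is $\min\Phi-\Phi_0-\sum_xw_x(0)$.
\qed

\medskip
\section{The traveling salesman QAP}
\label{sec:tsp}
In this section $n\ge4$, and $f(\pi)$ is the length of the closed tour $\pi(1),\ldots,\pi(n)$.
We write $[E]$ for the truth value, $0$ or $1$, of a statement $E$.
Our constructions keep some vertices in fixed positions.
An arc of the tour with such an end contributes a linear function, and so it does not affect any gain.

\begin{lemma}
\label{le:tsp.1}
Every matrix $A$ satisfies $\ell(A,H_n)\ge2^{\flo{2\kappa(A)/3}}$.
\end{lemma}
\proof
Take $j=\flo{2\kappa(A)/3}$ disjoint unbalanced quadruples.
Interchanging $v$ and $y$ if necessary, name each of them so that $\eps(u,v;x,y)<0$.
As $n\ge6j$, we can give each its own two extra vertices $z,z'$ and a segment of six consecutive positions.
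Fill each segment with $z,u,v,z',x,y$ or with $z,x,y,z',u,v$, and append the unused vertices in a fixed order.
Any two of these $2^j$ layouts differ in some segment.
Swapping their entries in its third and sixth position has gain $-2\eps(u,v;x,y)>0$, and
Lemma~\ref{le:exchange} applies.
\qed

\begin{lemma}
\label{le:tsp.2}
Let $A$ be $R$-normal with $j\ge1$ disjoint unbalanced quadruples outside $R$, and let $m$ be an integer
with $1\le m\le|R|/(8j)$.
Then there are layouts $\pi(s,t)$ for $s,t\in\{1,\ldots,m\}^j$ with the following properties.
The entry in each position depends on at most one of the $2j$ parameters $s_i,t_i$, and
\begin{equation}
\label{eq:diag}
f(\pi(s,t)) ~=~ \sum_{i=1}^j\bigl(p_i(s_i)+q_i(t_i)+\eps_i(s_i)\,[s_i=t_i]\bigr)
\end{equation}
for certain functions $p_i,q_i,\eps_i$, where each $\eps_i$ is everywhere positive or everywhere negative.
\end{lemma}
\proof
Choose $4mj$ disjoint ordered pairs in $R$, and allot $4m$ of them to each quadruple.
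For a quadruple with $\eps(u,v;u',v')>0$ and each of its pairs $(x,y)$ we have
\[ \eps(u,v;u',v') ~=~ \eps(u,v;x,y)+\eps(u',v';x,y)-\eps(u,v';x,y)-\eps(u',v;x,y). \]
One of the four signed terms on the right is positive for at least $m$ of the pairs.
After renaming, we get two vertices $u,v$ of the quadruple and pairs $(x_1,y_1),\ldots,(x_m,y_m)$ such that
the numbers $\eps(u,v;x_r,y_r)=a_{uv}-a_{uy_r}-a_{x_rv}$ are non-zero and of equal sign.
With vertices $z_0,\ldots,z_m$ from the other $3m$ pairs we form the segment
\[ z_0,u,v,~~z_1,x_1,y_1,~~\ldots,~~z_m,x_m,y_m. \]
Concatenate the $j$ segments and append the unused vertices.
To obtain $\pi(s,t)$, interchange $u$ with $x_{s_i}$ and $v$ with $y_{t_i}$ in the $i$th segment, for every $i$.

An arc of the tour with a fixed end depends on at most one parameter.
The other arcs join the second and third positions of a triple.
As $A[R]=0$, in the $i$th segment they have total length $a_{uy_{s_i}}+a_{x_{t_i}v}$ if $s_i\ne t_i$, and
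$a_{uv}$ if $s_i=t_i$.
This gives (\ref{eq:diag}) with $\eps_i(r)=\eps(u,v;x_r,y_r)$.
\qed

\begin{theorem}
\label{th:tsp}
Every $n\times n$ matrix $A$ with $\kappa=\kappa(A)\ge1$ satisfies
\[
\max\Bigl\{2^{\flo{2\kappa/3}},\,\Bigl(\frac{n}{24\kappa}\Bigr)^{\kappa}\Bigr\} ~\le~ \ell^*(A,H_n)
~\le~ (14\kappa)^{3\kappa}\,n^\kappa.
\]
\end{theorem}
\proof
By Theorem~\ref{th:upper} and Lemma~\ref{le:tsp.1}, only the second lower bound remains, and only for
$n>24\kappa$.
Let $R$ be the complement of $\kappa$ disjoint unbalanced quadruples.
Normalize $A$, and apply Lemma~\ref{le:tsp.2} with $j=\kappa$ and
$m=\flo{(n-4\kappa)/(8\kappa)}\ge n/(24\kappa)$.
Consider layouts $\pi(s,s)$ and $\pi(s',s')$ with $s_i\ne s'_i$.
Swapping their values of the parameter $t_i$ is an exchange with gain $-\eps_i(s_i)-\eps_i(s'_i)\ne0$.
By Lemma~\ref{le:exchange} we need at least $m^\kappa$ faces.
\qed

\bigskip
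We now show that $\ell^*$ cannot be replaced by $\ell$ in this theorem.
Let $b(m)$ be the least $r$ with $\binom{r}{\flo{r/2}}\ge m$.
By Sperner's theorem, this is the least size of a set with $m$ pairwise incomparable subsets.
Stirling's formula gives $b(m)=\log_2m+\frac12\log_2\log_2m+O(1)$.
We will also use that the zeros of a non-negative sum matrix $X$ form a \emph{rectangle}:
if $X_{st}=X_{s't'}=0$, then $X_{st'}+X_{s't}=0$, so both of these entries vanish.
The use of Sperner's theorem in the next proof follows \cite[Proposition~2.2]{DSS}.

\begin{theorem}
\label{th:log}
The minimum of $\ell(A,H_n)$ over all non-linearizable instances of size $n$ is
$\log_2n+\frac12\log_2\log_2n+O(1)$.
\end{theorem}
\proof
For the upper bound let $a_{uv}=1$ with $u\ne v$ be the only non-zero entry.
Take pairwise incomparable subsets $Y_1,\ldots,Y_n$ of $\{1,\ldots,b(n)\}$.
In a layout, let $s$ be the position that cyclically follows $u$, and let $t$ be the position of $v$.
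The functions $L_i=[i\notin Y_s]+[i\in Y_t]$ for $1\le i\le b(n)$ are linear and non-negative.
They all equal $1$ if $s=t$, and one of them vanishes if $s\ne t$.
Hence $f=\min_iL_i$.

For the lower bound let $\kappa=\kappa(A)\ge1$, and let $n$ be large.
If $\kappa\ge n/24$, Lemma~\ref{le:tsp.1} gives more than we need.
Otherwise choose $R$ and normalize as in the previous proof, and apply Lemma~\ref{le:tsp.2} with $j=1$ and
$m=\flo{n/10}$.
On the layouts $\pi(s,t)$, every linear function is a sum matrix in $s$ and $t$.
So by (\ref{eq:diag}), the diagonal matrix with diagonal $\eps_1(1),\ldots,\eps_1(m)$ is the entrywise
minimum of $k=\ell(A,H_n)$ sum matrices $X^1,\ldots,X^k$.

If $\eps_1$ is negative, then $X^i_{ss}+X^i_{tt}=X^i_{st}+X^i_{ts}\ge0$ for $s\ne t$.
So no $X^i$ attains two diagonal entries, and $k\ge m\ge b(m)$.
If $\eps_1$ is positive, let $Y_s$ be the set of all $i$ for which $X^i$ has a zero in row $s$.
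For $s\ne t$ choose $i$ with $X^i_{st}=0$.
Then $i\in Y_s$, and $i\notin Y_t$ because the zeros form a rectangle and $X^i_{tt}>0$.
So the sets $Y_s$ are pairwise incomparable, and again $k\ge b(m)=b(n)-O(1)$.
\qed

\begin{theorem}
\label{th:alpha}
For every real $\alpha$ with $0<\alpha\le1$ and all large $n$ there is a 0-1 matrix $A$ with $\kappa(A)=1$,
for which $\ell(A,H_n)$ is $\Omega(n^\alpha)$ and $O(n^\alpha\log n)$.
\end{theorem}
\proof
We translate the question into one on cover-free families, and then apply two classical estimates for them;
see \cite{DR}.
Fix a vertex $u$ and a set $D$ of $d=\cei{n^{\alpha/2}}$ other vertices.
Let $a_{uv}=1$ for $v\in D$, and let all other entries be zero.
Then $\kappa(A)=1$, and $f$ indicates whether the successor of $u$ lies in $D$.

For the upper bound, let $s$ be the position that follows $u$, and let $Q$ be the set of positions of $D$.
For every set $P$ of positions, $L_P=[s\notin P]+|Q\cap P|$ is a majorant.
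Put each position into $P$ independently with probability $1/(d+1)$.
For each of the at most $n^{d+1}$ pairs $(s,Q)$ with $s\notin Q$, we get $L_P=0$ with probability at least
$1/(e(d+1))$.
By the union bound, $O(d^2\log n)$ sets $P$ serve all these pairs.
Together with the constant $1$, their functions $L_P$ have minimum $f$.

For the lower bound let $m=\flo{n/2}$.
Reserve $m$ vertices including $u$ for the positions $1,3,\ldots,2m-1$, and $m$ other vertices including $D$
for the positions $2,4,\ldots,2m$.
For every $s\le m$ fix an arrangement of the first group with $u$ in position $2s-1$.
For every $d$-subset $Q$ of $\{1,\ldots,m\}$ fix an arrangement of the second group with $D$ in the positions
$2t$, $t\in Q$.
On the combined layouts $f=[s\in Q]$, and the $k=\ell(A,H_n)$ majorants become non-negative sum matrices
$X^i$ with rows $s$ and columns $Q$.
Define $Y_s$ as in the previous proof.
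If $s\notin Q$, some $i$ has $X^i_{sQ}=0$, and the rectangle property gives $i\notin Y_t$ for all $t\in Q$.
Hence none of the sets $Y_s$ is covered by $d$ or fewer of the others.

If at least $m/2$ of the sets have an element that lies in no other set, then $k\ge m/2$.
Otherwise take $d+1$ sets without such an element.
For $0\le j\le d$, each of them has at least $d+1-j$ elements outside the union of any $j$ other sets, as it
would otherwise be covered by at most $d$ others.
Hence $k\ge(d+1)+d+\cdots+1$.
In both cases $k=\Omega(n^\alpha)$.
\qed

\medskip
\section{Conclusion}
\label{sec:conclusion}
The local obstructions that decide whether one LAP suffices also determine how many LAPs are needed.
For the FAS-QAP, and for the TSP-QAP with pieces that are faces, the exponent is the maximum number of
disjoint obstructions.

Several questions remain.
For odd $n$, Theorem~\ref{th:gap} leaves open whether a non-linearizable FAS-QAP can be the minimum of
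$(n-1)/2$ LAPs.
The two bounds in Theorem~\ref{th:fas} differ by a factor $(2\nu)^{O(\nu)}$, which matters when $\nu$ is a
power of $n$.
Finally, we have not characterized the distance matrices for which $\ell(A,H_n)$ is polynomially bounded.
Bounded $\kappa$ is sufficient by Theorem~\ref{th:upper}, and $\kappa=O(\log n)$ is necessary by
Lemma~\ref{le:tsp.1}.

\end{document}
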